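\documentclass[aps,pra,10pt,amsmath,twocolumn,floatfix,eqsecnum]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\expect}{\mathbb E}
\newcommand{\MSE}{{\rm MSE}}

\begin{document}

\title{Semiparametric quantum limits for incoherent imaging of objects
with unknown depth}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For a flat incoherent object of subdiffraction width $\Delta$, the
quantum limit to estimating the $n$th moment with $N$ photons is a
variance of order $\Delta^{2\floor{n/2}}/N$. Here I treat the whole
three-dimensional source distribution as unknown and bound the minimax
error over all quantum measurements, at every photon number. The light
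is assumed to be weak, scalar, and monochromatic, and the pupil to
contain an annulus about the optical axis. If the depth of the object
equals its width, the flat law holds for every three-dimensional
moment. If the depth is of the order of a wavelength or more, the law
fails from the fourth order on: the optimal variance for the moment of
$x^n$, with $x$ a lateral coordinate, is of order
$\Delta^{2\floor{(n+2)/4}}/N$, so about half of the exponent is lost.
A receiver that sorts angular momentum ring by ring in the pupil
attains this order and needs no focusing. For intermediate power-law
depths, I determine the error for lateral moments to within one power
of $\Delta$.
\end{abstract}

\maketitle

\section{Introduction}
Diffraction and photon shot noise limit what can be learned about a
small incoherent object, and the limit depends on how the light is
measured. Spatial-mode demultiplexing (SPADE) can outperform a camera
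by a wide margin \cite{tnl,tsang17,tsang18,review}. Tsang showed that
the margin does not rest on a parametric model \cite{semi}. Treating
the object as an arbitrary distribution on a line, he found that SPADE
estimates a moment of even order $n$ with variance $O(\Delta^n)/N$,
where $\Delta$ is the object width and $N$ the photon number. The
bound for direct imaging with a Gaussian point-spread function stays
of order $1/N$.

The scaling $\Delta^{2\floor{n/2}}/N$ is also the quantum limit. It
was derived in Refs.~\cite{limit1,zhou} and proved rigorously in one
dimension \cite{limit2} with the help of quantum semiparametric theory
\cite{tad}; see Refs.~\cite{limit3,unified} for later developments.
The same law for planar objects was conjectured in Ref.~\cite{limit1}
and obtained at the level of Fisher information in Ref.~\cite{zhou}.

These moment bounds retain one strong piece of prior information:
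every emitter lies in a known plane. A fluorescent sample has depth,
and its depth profile is usually no better known than its lateral
profile. Quantum limits in three dimensions have been found for one,
two, or finitely many point sources
\cite{backlund,yu,napoli,bisketzi,li}, and for the moments of sources
displaced along the optical axis only \cite{muller}. I know of no
corresponding result for an arbitrary object that extends in all three
directions. The planar arguments do not carry over, because a field in
three dimensions obeys a wave equation. A mode that is dark in the
focal plane need not stay dark away from it.

Here I derive the limit with the depth included among the nuisance
parameters. The outcome depends on the aspect ratio. If the object is
as deep as it is wide, the flat law survives for all moments. If it is
as deep as a wavelength, only modes with a vortex on the axis remain
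dark, and a different law holds. For example, the number of photons
needed to estimate the moment of $x^4$ to a fixed small fraction of
$\Delta^4$ rises from order $\Delta^{-4}$ to order $\Delta^{-6}$. The
results are for weak scalar light, and they are sharp up to constant
factors in these two regimes and up to one power of $\Delta$ between
them. The lower bounds hold for every pupil and every $N$, including
biased estimators and collective measurements. The upper bounds need a
pupil that contains an annulus, and they use fixed single-photon
measurements.

The paper proceeds as follows. Section~\ref{sec_model} gives the model
and the main theorem. Section~\ref{sec_readout} gives two rules for
building unbiased estimators, and Sec.~\ref{sec_ring} uses them to
prove the upper bounds. Section~\ref{sec_lower} proves the lower
bounds. Section~\ref{sec_compare} compares flat and deep objects, and
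Sec.~\ref{sec_conc} lists what remains open. Three lemmas are proved
in the Appendices.

\section{\label{sec_model}Incoherent imaging in three dimensions}
Let $r=(x,y,z)$ be the position of an emitter in units of the
wavelength over $2\pi$, with $z$ along the optical axis, and put
$w=x+iy$. Label the far field by the unit wavevector $k$. The pupil is
described by a probability measure $Q$ on the unit sphere, the
distribution of $k$ among the collected photons. After a known pupil
phase is removed, a photon from $r$ is in the state
\begin{align}
\psi_r(k)&=\exp(-ik\cdot r), & \psi_r&\in\mathcal H=L^2(Q).
\end{align}
No paraxial approximation is made. For the upper bounds I assume that
\begin{align}
dQ\ge c\,d\Omega \quad\textrm{on}\quad
\mathcal B=\{k: t_0<k_z<t_1\}
\label{pupil}
\end{align}
for some $c>0$ and $-1<t_0<t_1<1$, where $\Omega$ is the solid angle.
A clear circular pupil of any numerical aperture qualifies, with or
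without a central obstruction.

The object is an unknown probability measure $F$ on the cylinder
\begin{align}
\mathcal C(\Delta,D)&=\{r:|w|\le\Delta,\ |z|\le D\}.
\end{align}
In the standard weak-source model \cite{tnl,limit2}, $N$ collected
photons are in the state $\rho(F)^{\otimes N}$, where
\begin{align}
\rho(F)&=\int|\psi_r\rangle\langle\psi_r|\,dF(r).
\end{align}
The parameter of interest is a moment $\beta(F)=\int p\,dF$, where $p$
is a nonzero homogeneous polynomial of degree $n\ge1$, possibly
complex. The minimax error is
\begin{align}
\MSE&=\inf\sup_F\expect|\check\beta-\beta(F)|^2,
\end{align}
where the infimum is over all measurements on $\mathcal H^{\otimes N}$
and all estimators $\check\beta$.

Call $p$ \emph{lateral} if it does not involve $z$, so that
\begin{align}
p&=\sum_{a+b=n}c_{ab}w^a\bar w^b.
\end{align}
Lateral moments describe the projection of the object onto the focal
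plane. For a lateral $p$ and $0<\delta<1$, define
\begin{align}
\nu_{\rm deep}&=\min_{c_{ab}\ne0}
\max\left\{a\wedge b,\left\lfloor\frac{|a-b|}{2}\right\rfloor\right\},
\label{nu_deep}\\
\nu_\delta&=\min_{c_{ab}\ne0}
\max\left\{a\wedge b,\frac{|a-b|}{2}+\delta(a\wedge b)\right\},
\label{nu_delta}
\end{align}
where $a\wedge b=\min(a,b)$. Put also
\begin{align}
\mathsf E(\nu)&=\min\left\{\Delta^{2n},\frac{\Delta^{2\nu}}{N}\right\}.
\end{align}
The symbols $\lesssim$, $\asymp$, and $O$ hide constants that depend
only on $p$, $Q$, and $\delta$.

\begin{theorem}\label{main}
Assume Eq.~(\ref{pupil}). There is a $\Delta_0\in(0,1]$, depending
only on $p$ and $\delta$, such that the following hold for all
$0<\Delta\le\Delta_0$ and all $N\ge1$.
\begin{enumerate}
\item[(a)] Shallow objects. If $D=\Delta$, or if $p$ is lateral and
$0\le D\le\Delta$, then $\MSE\asymp\mathsf E(\floor{n/2})$.
\item[(b)] Deep objects. If $p$ is lateral and $1\le D\le\infty$, then
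$\MSE\asymp\mathsf E(\nu_{\rm deep})$.
\item[(c)] Intermediate depths. If $p$ is lateral and
$D=\Delta^\delta$ with $0<\delta<1$, then
$\mathsf E(\nu_\delta)\lesssim\MSE\lesssim\mathsf E(\nu_\delta-1/2)$.
\end{enumerate}
The lower bounds hold without Eq.~(\ref{pupil}). In each upper bound,
the term proportional to $1/N$ is achieved by an unbiased estimator
and a single-photon measurement that does not depend on $F$, $\Delta$,
or $N$.
\end{theorem}

Complex conjugation exchanges $a$ and $b$. Whenever a single monomial
$w^a\bar w^b$ is discussed below, I therefore take
\begin{align}
\ell=a-b\ge0.
\end{align}
A monomial $w^s\bar w^tz^j$ is said to have angular momentum $s-t$.

\section{\label{sec_readout}Unbiased readouts}
A \emph{readout} of a function $f(r)$ is a single-photon measurement
whose complex outcome $\xi$ has mean $f(r)$ in the state $\psi_r$. Its
\emph{noise} at $r$ is $(\expect|\xi|^2)^{1/2}$. If $p$ has a readout
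with noise $O(\Delta^\nu)$ on the cylinder, the average of $N$
outcomes is unbiased for $\beta$ and has variance
$O(\Delta^{2\nu})/N$. The trivial estimator $\check\beta=0$ has error
$O(\Delta^{2n})$, so $\MSE\lesssim\mathsf E(\nu)$. Readouts can be
built with two rules.

\emph{Rule 1.} For a bounded operator $X$, the function
$\avg{\psi_r,X\psi_r}$ has a readout with noise at most
$\norm{X\psi_r}+\norm{X^\dagger\psi_r}$. Toss a fair coin, measure
either $X+X^\dagger$ or $(X-X^\dagger)/i$, and multiply the outcome by
$i$ in the second case. The mean is correct, and the second moment is
$\norm{X\psi_r}^2+\norm{X^\dagger\psi_r}^2$.

\emph{Rule 2.} Suppose that each $f_j$ has a readout with noise at
most $\sigma_jW(r)$, where $\sigma=\sum_j\sigma_j<\infty$. Then
$\sum_jf_j$ has a readout with noise at most $\sigma W(r)$. Select the
$j$th readout with probability $\sigma_j/\sigma$ and divide its
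outcome by that probability. The second moment is at most
$\sum_j(\sigma/\sigma_j)\sigma_j^2W^2=\sigma^2W^2$.

\section{\label{sec_ring}Moment estimation with a ring sorter}
\subsection{Deep objects}
On a ring of the pupil with fixed $k_z$, the depth of an emitter
contributes only an overall phase. This is the familiar reason that
annular pupils and Bessel beams have a long depth of focus
\cite{welford,durnin}. The receiver here resolves $k_z$, sorts each
ring by angular momentum \cite{berkhout}, and interferes pairs of
sorted modes, as interferometric SPADE does with its own modes
\cite{tsang17,tsang18}.

Fix a compact interval $I\subset(t_0,t_1)$ of length $|I|>0$. Let
$\varphi$ be the azimuth of $k$ and $k_\perp=(1-k_z^2)^{1/2}$. For
$k_z\in I$, the amplitude of the $m$th mode of the ring is
\begin{align}
A_m&=\frac{i^m}{2\pi}\int_0^{2\pi}e^{im\varphi}\psi_r\,d\varphi
\nonumber\\
&=e^{-ik_zz}J_m(k_\perp|w|)e^{im\arg w},
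\end{align}
where $J_m$ is the Bessel function. By Eq.~(\ref{pupil}), the maps
from the state to $A_m$ are bounded from $\mathcal H$ to $L^2(I)$,
uniformly in $m$. Recall that $|J_m(s)|\le(s/2)^{|m|}/|m|!$ for
$s\ge0$. Rule 1 then gives, for any bounded $h$, a readout of
\begin{align}
\int_I h(k_z)\bar A_mA_{m'}\,dk_z
\label{pair}
\end{align}
whose noise, for $|w|\le2$ and all $z$, is at most
\begin{align}
C\sup|h|\,\frac{(|w|/2)^\mu}{\mu!},\qquad \mu=|m|\wedge|m'|.
\label{pair_noise}
\end{align}
Here and below, $C$ denotes constants that depend only on $Q$.

\begin{lemma}\label{ring}
For $a\ge b\ge0$ with $n=a+b\ge1$, the monomial $w^a\bar w^b$ has a
readout with noise at most $C^na!\,|w|^b$ for $|w|\le2$ and all $z$.
\end{lemma}

\begin{proof}
Use the classical series \cite[Sec.~5.5]{watson}
\begin{align}
(s/2)^n&=\sum_{j=0}^\infty\gamma_jJ_{a+j}(s)J_{b+j}(s),
\label{neumann}\\
\gamma_j&=a!\,b!\,\frac{(n+2j)(n+j-1)!}{n!\,j!}
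\le a!\,b!\,2^{n+j+1}.
\end{align}
It plays the same role as the spherical-Bessel identity behind the
bandlimited estimator of Ref.~\cite{semi}, and it gives
\begin{align}
w^a\bar w^b&=\sum_{j=0}^\infty\frac{\gamma_j}{|I|}
\int_I\left(\frac{2}{k_\perp}\right)^n\bar A_{b+j}A_{a+j}\,dk_z.
\end{align}
By Eq.~(\ref{pair_noise}), the $j$th term has noise at most
$C^na!\,|w|^b2^j/j!$. Rule 2 completes the proof.
\end{proof}

The lemma uses pairs of modes that rotate in the same sense. If
$b<\mu=\floor{\ell/2}$, it is better to use the oppositely rotating
pair $m=-\mu$, $m'=\ell-\mu$. Multiplying the two Bessel series gives
\begin{align}
\bar A_{-\mu}A_{\ell-\mu}&=\sum_{j=0}^\infty(-1)^{\mu+j}d_j
k_\perp^{\ell+2j}w^{\ell+j}\bar w^j,\\
d_j&=\sum_{q=0}^j\frac{2^{-\ell-2j}}
{q!(\mu+q)!(j-q)!(\ell-\mu+j-q)!},
\end{align}
where $0<d_j\le1/(j!)^2$. The powers of $k_\perp$ are linearly
independent on $I$, so a bounded $h$ can be chosen to make
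Eq.~(\ref{pair}) equal to
\begin{align}
w^a\bar w^b+\sum_{j\ge\mu}d_j'w^{\ell+j}\bar w^j,\qquad
|d_j'|\lesssim\frac{1}{(j!)^2}.
\label{opposite}
\end{align}
This readout has noise $O(|w|^\mu)$. By Lemma~\ref{ring} and Rule 2,
the unwanted sum also has a readout with noise $O(|w|^\mu)$, because
$\sum_jC^j(\ell+j)!/(j!)^2$ converges. Rule 2 lets one subtract it.

Thus $w^a\bar w^b$ always has a readout with noise
$O(|w|^{\max(b,\floor{\ell/2})})$, at every depth. Summing over the
terms of $p$ proves the upper bound in Theorem~\ref{main}(b).

\subsection{Shallow objects}
The rings stay inside $\mathcal B$ if their axis is tilted slightly.
As in limited-angle tomography \cite{natterer}, a small range of tilts
determines all three-dimensional moments. The point here is that the
least noisy monomial of each degree is enough.

\begin{lemma}\label{tilt}
Let $f=w^{\ceil{n/2}}\bar w^{\floor{n/2}}$ with $n\ge1$, and let
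$\mathcal U$ be a neighborhood of the identity in the rotation group.
Every homogeneous polynomial of degree $n$ with modulus at most $1$ on
the unit sphere is a finite sum $\sum_j\lambda_jf\circ R_j$ with
$R_j\in\mathcal U$ and $\sum_j|\lambda_j|\le C_{\mathcal U}^n$, where
$C_{\mathcal U}$ depends only on $\mathcal U$.
\end{lemma}

Appendix~\ref{app_tilt} gives the proof. Apply Lemma~\ref{ring} in
each rotated frame and then Rule 2. Every such polynomial is found to
have a readout with noise at most
\begin{align}
C^n\ceil{n/2}!\,|r|^{\floor{n/2}},\qquad |r|\le2.
\label{ball}
\end{align}
This proves the upper bound in Theorem~\ref{main}(a).

Equation~(\ref{ball}) can also remove a high-order bias exactly. For a
bounded $X$, the degree-$j$ term in the Taylor series of
$\avg{\psi_r,X\psi_r}$ has modulus at most $\norm X(2|r|)^j/j!$. Since
$\sum_jC^j\ceil{j/2}!/j!$ converges, Rule 2 gives the following.

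\begin{lemma}\label{tail}
For a fixed bounded $X$ and a fixed $L$, the sum of the terms of
degree above $L$ in $\avg{\psi_r,X\psi_r}$ has a readout with noise at
most a constant times $|r|^{\floor{L/2}}$ for $|r|\le2$.
\end{lemma}

\subsection{\label{sec_mid}Intermediate depths}
Let $H_{lm}(r)$, $|m|\le l$, be the homogeneous harmonic polynomial of
degree $l$ and angular momentum $m$. For $m\ge0$, normalize it so that
the coefficient of $w^mz^{l-m}$ is $1$, and put
$H_{l,-m}=\bar H_{lm}$. The multipole expansion of a plane wave
\cite{olver} reads
\begin{align}
\psi_r&=\sum_{l,m}v_{lm}(r)e_{lm}, &
v_{lm}&=H_{lm}\hat\jmath_l(|r|^2).
\label{multipole}
\end{align}
Here $e_{lm}(k)$ is a nonzero multiple of a spherical harmonic, and
$\hat\jmath_l$ is a power series with $\hat\jmath_l(0)=1$, obtained
from the spherical Bessel function. Define
\begin{align}
\mathcal P_{ab}&=\operatorname{span}
\{w^{a-j}\bar w^{b-j}z^{2j}:0\le j\le b\}.
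\end{align}

\begin{lemma}\label{zigzag}
Let $a\ge b$, $0<\delta<1$, and $\tau=(\ell-1)/2+\delta b$. Then
$\mathcal P_{ab}$ is spanned by products $H_{lm}H_{l'm'}$ that belong
to $\mathcal P_{ab}$ and whose two factors are both $O(\Delta^\tau)$
on $\mathcal C(\Delta,\Delta^\delta)$.
\end{lemma}

Appendix~\ref{app_zigzag} gives the proof. If $\tau\le b$,
Lemma~\ref{ring} already supplies the readout that is needed, so
suppose that $\tau>b$. Fix $L\ge n$ with $\delta\floor{L/2}\ge\tau$.

Expand $w^a\bar w^b$ by Lemma~\ref{zigzag} and replace each $H$ by the
corresponding $v$. The error is a series with terms in
$\mathcal P_{a+j,b+j}$, $j\ge1$. Expand its lowest term by the same
lemma, now with the larger exponent $\tau+\delta j$, and repeat. After
finitely many steps, $w^a\bar w^b$ agrees through degree $L$ with a
finite combination of products $v_{lm}v_{l'm'}$. In each product
$l,l'\le L$ and both factors are $O(\Delta^\tau)$.

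The $e_{lm}$ with $l\le L$ are linearly independent on $\mathcal B$,
so they have dual vectors $e^{lm}\in\mathcal H$. These satisfy
\begin{align}
\avg{e^{lm},\psi_r}=v_{lm}(r)+O(|r|^{L+1}).
\end{align}
Replace each product by the operator
$|e^{l,-m}\rangle\langle e^{l'm'}|$ and call the resulting combination
$X$. Then $\avg{\psi_r,X\psi_r}$ equals $w^a\bar w^b$ plus terms of
degree above $L$, and
$\norm{X\psi_r}+\norm{X^\dagger\psi_r}\lesssim\Delta^\tau$ on the
cylinder. The two rules and Lemma~\ref{tail} give a readout of
$w^a\bar w^b$ with noise $O(\Delta^\tau)$.

Each term of $p$ therefore has a readout with exponent
$\max(b,\tau)\ge\nu_\delta-1/2$. This proves the upper bound in
Theorem~\ref{main}(c).

\section{\label{sec_lower}Quantum lower bounds}
Following Refs.~\cite{tad,limit2}, I look for an unfavorable
one-parameter family of objects, here of the form $(1+\vartheta g)F_0$.
For a bounded self-adjoint $X$, write
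\begin{align}
\norm X_{F_0}^2=\int\norm{X\psi_r}^2dF_0(r).
\end{align}
The next lemma is a version of Le Cam's two-point method
\cite{tsybakov}, proved in Appendix~\ref{app_lecam}.

\begin{lemma}\label{lecam}
Let $F_0$ be an allowed object. Let $g$ be a complex function with
$|g|\lesssim\Delta^{-n}$, $\int g\,dF_0=0$, and $\int pg\,dF_0=1$. If
\begin{align}
\left|\int\avg{\psi_r,X\psi_r}g\,dF_0\right|
\lesssim\Delta^{-\nu}\norm X_{F_0}
\label{info}
\end{align}
for all bounded self-adjoint $X$, then $\MSE\gtrsim\mathsf E(\nu)$.
\end{lemma}

Let $F_0$ be uniform on $\mathcal C(\Delta,D)$, with either $D=0$ or
$\Delta\le D\le1$. If $D=0$, all polynomials are taken to be lateral.
Fix finitely many polynomials $u_\alpha$. Fix also a linear functional
$\Lambda$ on polynomials that depends only on their degree-$n$ part
and satisfies $\Lambda(p)=1$. There is then a $g$ with
\begin{align}
|g|&\lesssim\Delta^{-n}, & \int fg\,dF_0&=\Lambda(f)
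\label{g}
\end{align}
for $f=1$, $f=p$, and all $f=\bar u_\alpha u_\gamma$. To construct it,
rescale the cylinder to unit size and use the basis dual to the
monomials up to a sufficiently high fixed degree. Undoing the
rescaling multiplies the dual of a degree-$n$ monomial by at most
$\Delta^{-n}$. Note that $\Lambda(1)=0$.

\begin{lemma}\label{bright}
Let $X$ be bounded and self-adjoint, and let $\nu\ge0$. Suppose that
numbers $M\ge0$ and $\epsilon_\alpha>0$ and vectors $E_\alpha$ satisfy
the following conditions.
\begin{enumerate}
\item[(i)] $\norm{E_\alpha}\lesssim1$, and on the cylinder
$|u_\alpha|\lesssim\epsilon_\alpha$ and
$\norm{\psi_r-\sum_\alpha u_\alpha(r)E_\alpha}\lesssim\Delta^n$.
\item[(ii)] $\norm X_{F_0}\lesssim M$ and
$\norm{XE_\alpha}\lesssim M/\epsilon_\alpha$.
\item[(iii)] $\Lambda(\bar u_\alpha u_\gamma)=0$ unless
$\max(\epsilon_\alpha,\epsilon_\gamma)\ge\Delta^\nu$.
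\end{enumerate}
Then $|\int\avg{\psi_r,X\psi_r}g\,dF_0|\lesssim\Delta^{-\nu}M$.
\end{lemma}

\begin{proof}
Put $\psi'=\sum_\alpha u_\alpha E_\alpha$, so that
$\norm{X\psi'}\lesssim M$ and
\begin{align}
\avg{\psi,X\psi}&=\avg{\psi',X\psi'}+\avg{\psi-\psi',X\psi}
\nonumber\\&\quad+\avg{X\psi',\psi-\psi'}.
\end{align}
The last two terms contribute $O(M)$ to the integral, since
$|g|\,\norm{\psi-\psi'}\lesssim1$. The first contributes
$\sum_{\alpha,\gamma}\Lambda(\bar u_\alpha u_\gamma)
\avg{E_\alpha,XE_\gamma}$. In each nonzero term, let $X$ act on the
vector with the larger $\epsilon$. The term is then
$O(\Delta^{-\nu}M)$.
\end{proof}

There is a simple way to meet the first two conditions. Suppose that
$\psi_r=\sum_\alpha u_\alpha e_\alpha+O(\Delta^n)$ on the cylinder,
with $\norm{e_\alpha}\lesssim1$, $|u_\alpha|\lesssim\epsilon_\alpha$,
and $\epsilon_\alpha\ge\Delta^n$. Suppose also that the Gram matrix of
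the functions $u_\alpha/\epsilon_\alpha$ in $L^2(F_0)$ has an inverse
of norm $O(1)$. Then there are functions $\phi_\alpha$ with
$L^2(F_0)$ norm $O(1/\epsilon_\alpha)$ and
$\int\phi_\alpha u_\gamma dF_0=\delta_{\alpha\gamma}$. The vectors
\begin{align}
E_\alpha=\int\phi_\alpha\psi_r\,dF_0
=e_\alpha+O(\Delta^n/\epsilon_\alpha)
\label{project}
\end{align}
satisfy (i), and they satisfy (ii) with $M=\norm X_{F_0}$ by the
Cauchy-Schwarz inequality.

\subsection{Shallow objects}
Take $D=\Delta$, or $D=0$ if $p$ is lateral. Let the $u_\alpha$ be the
monomials of degree at most $n$, with
$\epsilon_\alpha=\Delta^{\deg u_\alpha}$, and let the $e_\alpha$ be the
Taylor coefficients of $\psi_r$. The Gram matrix is invertible and
does not depend on $\Delta$, so Eq.~(\ref{project}) applies. For any
choice of $\Lambda$, a nonzero $\Lambda(\bar u_\alpha u_\gamma)$
requires the two degrees to add up to $n$. Hence (iii) holds with
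$\nu=\floor{n/2}$. Lemmas~\ref{lecam} and \ref{bright} give the lower
bound in Theorem~\ref{main}(a), since $\MSE$ is nondecreasing in $D$.

\subsection{Deep objects}
It is enough to take $D=1$. Let $F_1$ be uniform on
$\mathcal C(\Delta,1)$, let $F_0$ be uniform on the disk
$\mathcal C(\Delta,0)$, and write $\psi_w$ for the state at $z=0$.
Choose a term $c_{ab}w^a\bar w^b$ that attains the minimum in
Eq.~(\ref{nu_deep}). Let $\Lambda$ be the coefficient of $w^a\bar w^b$
divided by $c_{ab}$, and set
\begin{align}
u_{st}&=w^s\bar w^t, & \epsilon_{st}&=\Delta^{|s-t|}, & s+t&\le n.
\end{align}
In the flat problem the scale was $\Delta^{s+t}$. The task is to show
that the unknown depth justifies the larger scale.

Let $\chi$ be a fixed smooth real function with compact support in
$(-1,1)$ and $\int\chi\,dz=1$. Perturb $F_1$ by $2\chi(z)g(w)$, with
$g$ from Eq.~(\ref{g}). Let $U_z=\exp(-ik_zz)$ and
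\begin{align}
\tilde X=\int\chi(z)U_z^\dagger XU_z\,dz,
\end{align}
which is bounded and self-adjoint. Then
\begin{align}
\int\avg{\psi_r,X\psi_r}2\chi g\,dF_1
=\int\avg{\psi_w,\tilde X\psi_w}g\,dF_0.
\label{reduce}
\end{align}
Since $U_zk_z^j=(i\partial_z)^jU_z$, integration by parts gives
\begin{align}
\tilde Xk_z^j\psi_w=\int\left[(-i\partial_z)^j
(\chi U_z^\dagger)\right]XU_z\psi_w\,dz.
\end{align}
The operator in brackets is bounded. With $M=\norm X_{F_1}$, it
follows that for each fixed $j\ge0$
\begin{align}
\int\norm{\tilde Xk_z^j\psi_w}^2dF_0\lesssim M^2.
\label{commute}
\end{align}
In other words, multiplication by a polynomial in $k_z$ costs no power
of $\Delta$.

Write $\psi_w=\exp(\kappa w+\kappa'\bar w)$, where
$\kappa=-i(k_x-ik_y)/2$ and $\kappa'=-i(k_x+ik_y)/2$. The wave
equation enters through
\begin{align}
\kappa\kappa'=(k_z^2-1)/4.
\label{dispersion}
\end{align}
For $0\le m\le n$, termwise integration gives
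\begin{align}
B_m=\frac{\int\bar w^m\psi_w\,dF_0}{\int|w|^{2m}dF_0}
=\kappa^mh_m(\Delta^2\kappa\kappa'),
\end{align}
where $h_m$ is a fixed entire function with $h_m(0)=1/m!$. By
Eq.~(\ref{commute}) and the Cauchy-Schwarz inequality,
$\norm{\tilde Xk_z^jB_m}\lesssim M/\Delta^m$. Let $\tilde h_m$ be the
degree-$n$ Taylor polynomial of $1/h_m$. For $s-t=m\ge0$, define
\begin{align}
E_{st}&=\frac{(\kappa\kappa')^t}{s!\,t!}
\tilde h_m(\Delta^2\kappa\kappa')B_m
=\frac{\kappa^s\kappa'^t}{s!\,t!}+O(\Delta^n).
\label{Est}
\end{align}
For $s<t$, exchange $(w,\kappa)$ with $(\bar w,\kappa')$. The last
expression in Eq.~(\ref{Est}) gives condition (i). By
Eq.~(\ref{dispersion}), $E_{st}$ is $B_m$ times a polynomial in $k_z$
with bounded degree and bounded coefficients. This and
Eq.~(\ref{commute}) give condition (ii) for $\tilde X$.

For (iii), suppose that $\Lambda(\bar u_{st}u_{s't'})\ne0$. Then
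$t+s'=a$ and $s+t'=b$, so $m=s-t$ and $m'=s'-t'$ obey $m'-m=\ell$.
There are three cases.
\begin{itemize}
\item If $m\le0\le m'$, then $|m|\wedge|m'|\le\floor{\ell/2}$.
\item If $m>0$, then $|m|\le s\le b$.
\item If $m'<0$, then $|m'|\le t'\le b$.
\end{itemize}
Hence (iii) holds with $\nu=\nu_{\rm deep}$. Lemma~\ref{bright},
applied to $\tilde X$, and Eq.~(\ref{reduce}) establish
Eq.~(\ref{info}) for the object $F_1$ and the perturbation $2\chi g$.
Lemma~\ref{lecam} gives the lower bound in Theorem~\ref{main}(b).

\subsection{Intermediate depths}
Let $F_0$ be uniform on $\mathcal C(\Delta,\Delta^\delta)$, and fix an
integer $L\ge n/\delta$. For $l\le L$, let $u_{lm}$ be the degree-$L$
Taylor polynomial of the $v_{lm}$ in Eq.~(\ref{multipole}), and put
\begin{align}
\epsilon_{lm}=\Delta^{|m|}D^{l-|m|}.
\end{align}
As $\Delta\to0$, both $D$ and $\Delta/D$ tend to zero. On the rescaled
cylinder, $u_{lm}/\epsilon_{lm}$ therefore tends uniformly to
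$w^mz^{l-m}$ if $m\ge0$ and to $\bar w^{|m|}z^{l-|m|}$ if $m<0$. These
monomials are distinct, so the Gram matrix has a bounded inverse for
small $\Delta$. Discard the indices with $\epsilon_{lm}<\Delta^n$. The
remaining terms represent $\psi_r$ to within $O(\Delta^n)$, and
Eq.~(\ref{project}) gives (i) and (ii).

Choose a term of $p$ that attains the minimum in
Eq.~(\ref{nu_delta}). For a polynomial $f$, let $f^\sharp$ be its part
of degree $n$ and angular momentum $\ell$, which is divisible by
$w^\ell$. Define
\begin{align}
\Lambda(f)\propto\int_{|r|=1}\frac{f^\sharp(r)}{w^\ell}\,d\Omega.
\end{align}
Since $p^\sharp/w^\ell=c_{ab}|w|^{2b}$, this can be normalized so that
$\Lambda(p)=1$.

If $\Lambda(\bar u_{lm}u_{l'm'})\ne0$, then $m'-m=\ell$ and
$l+l'\le n$. When $m\le0\le m'$, it follows that
$\epsilon_{lm}\epsilon_{l'm'}\ge\Delta^\ell D^{2b}$, and the larger
scale is at least $\Delta^{\ell/2+\delta b}$.

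Otherwise the two angular momenta have the same sign, with magnitudes
$j$ and $j+\ell$. Let $l_1$ and $l_2$ be the respective degrees. On
the unit sphere, the integrand of $\Lambda$ is a constant times
\begin{align}
(1-z^2)^jP_{l_1}^{(j)}(z)P_{l_2}^{(j+\ell)}(z),
\end{align}
where $P_l^{(j)}$ is the $j$th derivative of the Legendre polynomial.
With the weight $(1-z^2)^j$, the polynomial $P_{l_1}^{(j)}$ is
orthogonal to all polynomials of degree below $l_1-j$. A nonzero
integral thus requires $l_2-\ell\ge l_1$. Together with
$l_1+l_2\le n$, this gives $l_1\le b$, so the corresponding scale is
at least $\Delta^b$.

Condition (iii) therefore holds with $\nu=\nu_\delta$.
Lemmas~\ref{lecam} and \ref{bright} complete the proof of
Theorem~\ref{main}.

\section{\label{sec_compare}Comparison of flat and deep objects}
Consider $p=x^n$, the moment studied in Ref.~\cite{semi}. Since
$x=(w+\bar w)/2$, every $c_{ab}$ is nonzero, and
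\begin{align}
\nu_{\rm deep}&=\min_{0\le b\le n/2}\max\{b,\floor{n/2}-b\}
=\left\lfloor\frac{n+2}{4}\right\rfloor.
\end{align}
This is half of the flat value $\floor{n/2}$, rounded up.
Table~\ref{exponents} lists the first few cases.

\begin{table}[htbp]
\begin{ruledtabular}
\begin{tabular}{lcccccccc}
Order $n$ & 1&2&3&4&5&6&7&8\\
\hline
$D\le\Delta$ & 0&2&2&4&4&6&6&8\\
$D\ge1$ & 0&2&2&2&2&4&4&4
\end{tabular}
\end{ruledtabular}
\caption{\label{exponents}The exponent $2\nu$ in the optimal variance
$\Delta^{2\nu}/N$ for the moment of $x^n$.}
\end{table}

Up to the third order, the depth costs at most a constant factor for
lateral moments. The simplest example is $a=b=1$, where
Eq.~(\ref{neumann}) reads $\sum_{m\in\mathbb Z}m^2J_m^2(s)=s^2/2$. For
a circularly symmetric pupil, the mean squared angular momentum of the
photons is then proportional to $\int|w|^2dF$, whatever the depths of
the emitters.

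The first loss is due to $w^3\bar w$. For a flat object, one reads it
by interfering two modes with amplitudes close to $\bar w^2$ and
$|w|^2$, both of order $\Delta^2$. The second mode has no angular
momentum, and an emitter on the axis illuminates it as soon as that
emitter leaves the focal plane. Theorem~\ref{main}(b) shows that no
other measurement avoids the resulting noise.

An error equal to a small fixed multiple of $\Delta^{2n}$ takes
$N\asymp\Delta^{-2(n-\nu)}$ photons. When $n$ is a multiple of four,
\begin{align}
N&\asymp\Delta^{-n}\quad(D\le\Delta), &
N&\asymp\Delta^{-3n/2}\quad(D\ge1).
\end{align}
For reference, the direct-imaging bound of Ref.~\cite{semi}, for a
one-dimensional object and a Gaussian point-spread function,
corresponds to $\Delta^{-2n}$ photons. The exponent for deep objects
lies halfway between the other two.

For $D=\Delta^\delta$, balancing the two entries in
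Eq.~(\ref{nu_delta}) gives
\begin{align}
\frac{n}{2-\delta}\le2\nu_\delta\le\frac{n}{2-\delta}+2,
\end{align}
which interpolates between the two regimes. For even $n\ge4$, the term
with $b=1$ shows that $\nu_\delta<n/2$ for every $\delta<1$. For these
moments, the flat law fails as soon as the aspect ratio $D/\Delta$
grows like any positive power of $1/\Delta$.

The loss occurs at ordinary objects. Equation~(\ref{info}) bounds the
Helstrom information \cite{helstrom} of a submodel through a uniformly
bright cylinder by $O(\Delta^{-2\nu})$ per photon. The semiparametric
quantum Cram\'er-Rao bound \cite{tad} at that object is therefore at
least of order $\Delta^{2\nu}/N$.

\section{\label{sec_conc}Conclusion}
For weak scalar light and a pupil that contains an annulus, the
planar scaling law extends to all moments of an object that is as deep
as it is wide. For deep objects it is replaced by
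Eq.~(\ref{nu_deep}), which is governed by angular momentum. Mode
sorting still yields a variance that vanishes with the object width
for lateral moments of order two and above, even if nothing is known
about the depth. For the moment of $x^n$, however, no receiver can
keep more than half of the planar exponent, up to rounding.

Several questions remain. Theorem~\ref{main}(c) leaves a gap of one
power of $\Delta$, which arises in the proof from rounding angular
momenta to integers. I have not optimized the constants or tracked
their dependence on the numerical aperture. The receivers are ideal:
they resolve infinitely many modes, are centered on the axis of the
cylinder, and have no excess noise.

Polarization is the natural next nuisance parameter. Dipoles with a
common known orientation obey the present model with a suitable $Q$,
so the lower bounds continue to hold when the orientations are
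unknown. Whether they can still be attained in that case is not
settled here.

\appendix

\section{\label{app_tilt}Proof of Lemma~\ref{tilt}}
Put $a=\ceil{n/2}$ and $b=\floor{n/2}$, so that $\ell\in\{0,1\}$. On
the unit sphere, the homogeneous polynomials of degree $n$ form the
direct sum of the spaces of spherical harmonics of degrees
$l=\ell+2j$, $0\le j\le b$. Let $f_l$ be the components of $f$.

The function $Y_j=w^\ell\mathsf P_j^{(\ell,-1/2)}(2z^2-1)$, where
$\mathsf P$ is a Jacobi polynomial, is a spherical harmonic of degree
$\ell+2j$ with $|Y_j|\le n+1$ \cite{olver}. The Rodrigues formula and
$j$ integrations by parts give
\begin{align}
\int\bar Y_jf\,d\Omega
&=2\pi\int_0^1s^{-1/2}(1-s)^a\mathsf P_j^{(\ell,-1/2)}(2s-1)ds
\nonumber\\
&=2\pi(-1)^j\binom bj{\rm B}(j+1/2,a+1),
\end{align}
where ${\rm B}$ is the beta function. Moreover,
\begin{align}
{\rm B}(j+1/2,a+1)\ge{\rm B}(b+1,a+1)\ge\frac{2^{-n}}{n+1}.
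\end{align}
Every $f_l$ therefore has $L^2$ norm at least $C_1^{-n}$, with an
absolute constant $C_1$.

Let $\Gamma=\avg{q,\cdot}$ be a linear functional on this space of
polynomials. Schur orthogonality for the normalized Haar measure gives
\begin{align}
\int|\Gamma(f\circ R)|^2dR
=\sum_l\frac{\norm{q_l}^2\norm{f_l}^2}{2l+1}
\ge\frac{C_1^{-2n}\norm q^2}{2n+1}.
\label{schur}
\end{align}
The function $\Gamma(f\circ R)$ is a trigonometric polynomial of
degree at most $n$ in each Euler angle. The maximum of such a
polynomial over the circle is at most $C_\varepsilon^n$ times its
maximum over $[0,\varepsilon]$, as Lagrange interpolation at $2n+1$
equally spaced points of that arc shows.

Let $\mathcal U_0\subset\mathcal U$ be the compact set of rotations
with all three Euler angles in a sufficiently short interval
$[0,\varepsilon]$. Apply the last fact to each angle in turn and use
Eq.~(\ref{schur}). If $|p|\le1$ on the sphere, then
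\begin{align}
|\Gamma(p)|\le\sqrt{4\pi}\,\norm q
\le C_{\mathcal U}^n\max_{R\in\mathcal U_0}|\Gamma(f\circ R)|.
\end{align}
This holds for every $\Gamma$. By the separation theorem in finite
dimensions, $p/C_{\mathcal U}^n$ lies in the absolutely convex hull of
the compact set $\{f\circ R:R\in\mathcal U_0\}$, as claimed.

\section{\label{app_zigzag}Proof of Lemma~\ref{zigzag}}
Use the classical generating function of the solid harmonics,
\begin{align}
\exp(\zeta^2w+2\zeta\eta z-\eta^2\bar w)
=\sum_{s+t\ \rm even}G_{st}(r)\zeta^s\eta^t.
\end{align}
The left side is harmonic, so $G_{st}$ is a multiple of $H_{lm}$ with
$l=(s+t)/2$ and $m=(s-t)/2$. Each of its monomials contains $z$ to a
power at most $t$. On $\mathcal C(\Delta,\Delta^\delta)$, therefore,
\begin{align}
|G_{st}|\lesssim\Delta^{(s-t)/2+\delta t}.
\label{size}
\end{align}

For $0\le s\le2a$ and $0\le t\le2b$ with $s+t$ even, put
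$\Pi_{st}=G_{st}G_{2a-s,2b-t}$. Put $\Pi_{st}=0$ outside this
rectangle. Then $\Pi_{st}$ is the coefficient of
$\zeta^s\zeta'^{2a-s}\eta^t\eta'^{2b-t}$ in
\begin{align}
\exp\left[(\zeta^2+\zeta'^2)w+2(\zeta\eta+\zeta'\eta')z
-(\eta^2+\eta'^2)\bar w\right].
\label{double}
\end{align}
The part of Eq.~(\ref{double}) with degree $2a$ in $(\zeta,\zeta')$
and degree $2b$ in $(\eta,\eta')$ is a sum over $0\le j\le b$. Its
$j$th term is $w^{a-j}\bar w^{b-j}z^{2j}$ times a nonzero multiple of
\begin{align}
(\zeta^2+\zeta'^2)^{a-j}(\eta^2+\eta'^2)^{b-j}
(\zeta\eta+\zeta'\eta')^{2j}.
\end{align}
These $b+1$ polynomials are linearly independent, so the $\Pi_{st}$
span exactly $\mathcal P_{ab}$.

Equation~(\ref{double}) is unchanged when $(\zeta,\zeta')$ and
$(\eta,\eta')$ are rotated together. It is thus annihilated by
$\zeta\partial_{\zeta'}-\zeta'\partial_\zeta
+\eta\partial_{\eta'}-\eta'\partial_\eta$. For $(s,t)$ in the
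rectangle with $s+t$ odd, this gives
\begin{align}
&(s+1)\Pi_{s+1,t}-(2a-s+1)\Pi_{s-1,t}
\nonumber\\
&\qquad=(2b-t+1)\Pi_{s,t-1}-(t+1)\Pi_{s,t+1}.
\label{wave}
\end{align}
This is a discrete wave equation, and its solution is determined by
the values on a zigzag path. For $0\le t\le2b$, choose
\begin{align}
m(t)&=\ceil{\tau-\delta t}, & s(t)&=t+2m(t).
\end{align}
Since $0<\delta<1$, one has $s(t+1)-s(t)=\pm1$. The definition of
$\tau$ gives
\begin{align}
m(t)+\delta t&\ge\tau, & \ell-m(t)+\delta(2b-t)&>\tau.
\label{path}
\end{align}
By Eq.~(\ref{size}), both factors of each nonzero $\Pi_{s(t),t}$ are
$O(\Delta^\tau)$. The affine function $2\tau+(1-2\delta)t$ is at least
$-1$ at $t=0$ and at $t=2b$. Equations~(\ref{path}) therefore also
imply $-1\le s(t)\le2a$.

Let $\mathcal V$ be the span of the $\Pi_{s(t),t}$. Consider a point
$(s+1,t)$ of the rectangle with $s+t$ odd and $s+1>s(t)$. By parity,
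$s\ge s(t)+1\ge0$, so Eq.~(\ref{wave}) can be solved for
$\Pi_{s+1,t}$. Each of the other three points has a smaller first
index, and it lies on the path, to its right, or outside the
rectangle. Induction on $s$ gives $\Pi_{s+1,t}\in\mathcal V$. To the
left of the path, solve for $\Pi_{s-1,t}$, whose coefficient
$2a-s+1$ is nonzero, and use downward induction. Hence
$\mathcal V=\mathcal P_{ab}$.

\section{\label{app_lecam}Proof of Lemma~\ref{lecam}}
Write the right side of Eq.~(\ref{info}) as $\norm X_{F_0}/\sigma$,
with $\sigma\asymp\Delta^\nu$. Since $\avg{\psi_r,X\psi_r}$ is real,
the inequality also holds for the real and imaginary parts of $g$.
Replace $g$ by one of them for which $|\int pg\,dF_0|\ge1/2$, and put
\begin{align}
F_\pm&=(1\pm\vartheta g)F_0, &
\vartheta&=\min\left\{\frac{1}{\sup|g|},\frac{\sigma}{2\sqrt N}\right\}.
\end{align}
These are allowed objects, and their moments $\beta_\pm$ satisfy
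$|\beta_+-\beta_-|\ge\vartheta$.

Consider a single-photon measurement with finitely many effects $T_j$.
Its outcome probabilities under $F_\pm$ have the form
$q_j(1\pm\vartheta S_j)$, where $q_j$ is the probability under $F_0$
and $|\vartheta S_j|\le1$. Put $X=\sum_jS_jT_j$ and
$K=\sum_jq_jS_j^2$. Then
\begin{align}
\int\avg{\psi_r,X\psi_r}g\,dF_0&=K, & \norm X_{F_0}^2&\le K,
\end{align}
where the inequality follows from $X^2\le\sum_jS_j^2T_j$. Hence
$K\le\sigma^{-2}$, and the Bhattacharyya overlap of the two outcome
distributions is
\begin{align}
\sum_jq_j\sqrt{1-\vartheta^2S_j^2}\ge1-\vartheta^2K\ge1-\frac{1}{4N}.
\end{align}

The infimum of this overlap over measurements equals the fidelity
$\operatorname{tr}|\rho(F_+)^{1/2}\rho(F_-)^{1/2}|$, in infinite
dimensions as well \cite{fuchs,araki}. The fidelity is multiplicative
under tensor products. For any measurement of $N$ photons, the outcome
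distributions $P_\pm$ therefore have overlap at least $3/4$. The
Cauchy-Schwarz inequality then gives $\int\min(dP_+,dP_-)\ge9/32$.
Finally, every $\check\beta$ satisfies
$|\check\beta-\beta_+|^2+|\check\beta-\beta_-|^2\ge\vartheta^2/2$. The
larger of the two errors is thus at least
$9\vartheta^2/128\gtrsim\mathsf E(\nu)$.

\end{document}
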